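# The Limits of Learned Menus: Divisible Budget-Feasible Procurement with Monotone Valuations Is NEXP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

Menu-based neural methods such as BFMNet obtain exactly truthful, budget-feasible procurement mechanisms for arbitrary valuations. They combine a compact network with an optimization step run on each bid profile. We show that, unless NEXP = PSPACE, no method of this form can guarantee a constant fraction of the best truthful value. Our instances have divisible items, independent costs in $\{0,1\}$, an exact ex-post budget, and a monotone $\{0,1\}$-valued valuation given by a circuit. For every constant $\varepsilon\in(0,1/2)$, it is NEXP-complete to decide whether the best dominant-strategy mechanism has expected value at least $1-\varepsilon$ or at most $\varepsilon$. The resulting barrier covers every polynomial-size network followed by any polynomial-space transformation, with unlimited training. The proof constructs a low-error proof system on the axis-parallel lines of a grid and makes the budget constraint act as its verifier.

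## 1 Introduction

In budget-feasible procurement, a buyer purchases from sellers with private costs and must never pay more than a fixed budget [2]. Truthfulness ties different bid profiles together. Whatever the buyer offers a seller whose cost is high, it must also offer when that cost is low, and it must be able to afford the offer there.

Chen et al. [1] recently proposed BFMNet for this problem. A network produces each seller's menu from the other bids. A mixed-integer linear program (MILP) then adjusts the menu after inspecting the profiles obtained by varying that seller's bid. The outcome is exactly truthful and budget feasible for every valuation, and it avoids the global grid of GemNet [3]. Its value, however, is assessed only empirically. Could a better architecture, more training or a stronger transformation make such a method approximately optimal in the same generality?

NP-hardness does not answer this question, because the mechanism already calls a MILP solver. Comparisons with a buyer who knows the costs do not answer it either, because they limit the best truthful mechanism too. We need instances on which an excellent truthful mechanism exists but no compact one comes close.

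We obtain them by treating the table of all menus as an exponentially long proof. Our contributions, all for divisible items and independent costs in $\{0,1\}$, are as follows:

- For monotone $\{0,1\}$-valued circuit valuations, distinguishing optimal value at least $1-\varepsilon$ from at most $\varepsilon$ is NEXP-complete (Theorem 1).
- Unless NEXP = PSPACE, every exactly valid polynomial-space method with polynomially many parameter bits obtains at most $\varepsilon$ on some instances where three-option menus obtain $1-\varepsilon$ (Theorem 4).
- Hardness persists for every constant factor with monotone 1-Lipschitz valuations, and for every factor below 2 with monotone subadditive valuations (Corollary 1).

## 2 Related Work

**Budget-Feasible Mechanisms.** Singer [2] introduced the model. In the Bayesian setting, constant approximations are known for subadditive valuations [4], through posted prices for additive and submodular valuations [5], and for the buyer's net utility with additive values [6]. We study general valuations, as allowed in [1], against the best truthful mechanism.

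**Automated Mechanism Design.** Deterministic design with explicitly listed types is NP-complete [7], and the optimal deterministic auction for three correlated bidders is NP-hard to approximate within some constant [8]. With independent values, exact optimization is #P-hard in several settings [9–11]. These hardness results concern classes inside PSPACE, so they do not constrain the methods considered here. Banihashem et al. [12] prove a query lower bound for dominant-strategy reductions with independent two-point values, using an allocation algorithm hidden in an oracle. Our instances are fully described to the mechanism. We know of no earlier NEXP-hardness result for budget-feasible design.

**Proof Techniques.** We use the arithmetization of [13] and the vanishing certificates of [14]. Lemma 2 follows the interpolate-and-factor method of [15, 16]. We also use the discrepancy argument of [17], the small-bias hash of [18] and list decoding [19]. That tight packing constraints can encode independent sets appears in [20]. Our final amplification is an explicit analogue of Talagrand's random DNF [21]. The new steps are the derivative-by-derivative analysis of a test restricted to axis-parallel lines, and its enforcement by a single budget.

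## 3 Preliminaries

There are $n$ sellers with independent costs $c_i\in\{0,1\}$. An *instance* consists of the rational probabilities $\Pr[c_i=0]$, a budget $B$, an integer $1/\Delta$ in unary, and a monotone valuation $V:[0,1]^n\to\{0,1\}$. The valuation is given by a Boolean circuit that reads the numbers $\lfloor x_i/\Delta\rfloor$.

A mechanism maps bids $\boldsymbol b$ to allocations $\boldsymbol x(\boldsymbol b)\in[0,1]^n$ and payments $\boldsymbol p(\boldsymbol b)\ge0$. Seller $i$ has utility $p_i-c_ix_i$. The mechanism is *valid* if it has three properties:

- **Individual Rationality (IR):** a truthful seller never has negative utility.
- **Dominant-Strategy Incentive Compatibility (DSIC):** no seller gains by misreporting, whatever the others bid.
- **Budget Feasibility:** $\sum_ip_i(\boldsymbol b)\le B$ for every $\boldsymbol b$.

Its *value* is $\mathbb E\,V(\boldsymbol x(\boldsymbol c))$, and OPT is the largest value of a valid mechanism. Randomizing over valid mechanisms does not increase OPT.

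## 4 Encoding Proofs in Budget-Feasible Menus

**Theorem 1 (Hardness of Approximation).** *For every constant $\varepsilon\in(0,1/2)$, it is NEXP-complete to distinguish instances of Section 3 with $\mathrm{OPT}\ge1-\varepsilon$ from those with $\mathrm{OPT}\le\varepsilon$.*

Section 4.1 rewrites validity as a packing constraint. Section 4.2 gives a proof system whose verifier compares crossing lines. Section 4.3 enforces these comparisons through packing, and Section 4.4 builds the market.

### 4.1 Menu-Based Formulation with Two-Point Costs

Identify a profile with its set $Z$ of zero-cost sellers. A *plan* is a table of numbers $y(Z,i)\in[0,1]$, for $i\notin Z$, such that

$$\sum_{i\notin Z}y(Z,i)+\sum_{i\in Z}y(Z\setminus\{i\},i)\le B\qquad\text{for every }Z.\tag{1}$$

At $Z$, the plan allocates $1$ to each $i\in Z$ and $y(Z,i)$ to each other seller.

**Lemma 1.** *OPT is the largest value of a plan. Every plan is implemented by menus with three options.*

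*Proof.* Given a valid mechanism, put $y(Z,i)=x_i(Z)$. IR gives $p_i(Z)\ge y(Z,i)$ for $i\notin Z$. DSIC gives $p_i(Z)\ge p_i(Z\setminus\{i\})$ for $i\in Z$. Hence (1) holds, and no value is lost because $V$ is monotone.

Conversely, offer seller $i$ the allocation–payment pairs $(0,0)$, $(y,y)$ and $(1,y)$, where $y=y(Z\setminus\{i\},i)$. This menu ignores her bid. The option $(1,y)$ is optimal at cost $0$, and $(y,y)$ is optimal at every cost in $(0,1]$. Total payments equal the left side of (1). ∎

Rounding a plan down to multiples of $\Delta$ preserves its value. The table can then be guessed and checked in exponential time, so the problem is in NEXP.

### 4.2 A Low-Error Test on Axis-Parallel Lines

We reduce from Oracle-3SAT, which is NEXP-complete [13]. Its input is a Boolean formula $\Psi(X,T_1,T_2,T_3)$, where $X=(X_1,\dots,X_r)$ contains three disjoint tuples $X^{(1)},X^{(2)},X^{(3)}$ of equal length. The input is *satisfiable* if some Boolean function $A$ makes $\Psi$ true for all $X$ when $T_j=A(X^{(j)})$. We conjoin the conditions $X^{(i)}=X^{(j)}\Rightarrow T_i=T_j$, so that allowing three different functions changes nothing.

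Arithmetizing the formula gives an integer polynomial $\psi$ that vanishes at a Boolean point exactly when $\Psi$ is true there. Put

$$\Phi(X,T,S)=\psi(X,T)^2+\sum_{j=1}^3T_j^2(1-T_j)^2-\sum_{k=1}^rX_k(1-X_k)S_k .$$

Consider the following equations for a polynomial map $P:\mathbb Q^r\to\mathbb Q^{r+3}$:

$$\Phi(X,P(X))=0,\qquad \partial P_j/\partial X_k=0\quad(j\le3,\ X_k\notin X^{(j)}).\tag{2}$$

Restricting a solution to the Boolean cube shows that $\Psi$ is satisfiable. Conversely, given $A$, let $P_1,P_2,P_3$ be its multilinear extensions in the three tuples. The sum of squares then vanishes on the cube. Dividing it successively by the $X_k(1-X_k)$ leaves a multilinear remainder, which must be zero, and the quotients complete $P$. This solution has integer coefficients of polynomial bit length. Its degree is at most some $d=\mathrm{poly}(|\Psi|)$, and we take $d\ge r$.

We work on the grid $[m]^m$. For a direction $g\in[m]$ let $h_g=(1,g,\dots,g^{r-1})$, so that any $r$ of these vectors form a basis. Put $\varphi(a)=\sum_ga_gh_g$. A *line* in direction $g$ fixes all coordinates except $a_g$.

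A *label* for such a line is a pair $(F,G)$ of univariate polynomial maps of degree at most $d$, with values in $\mathbb Q^{r+3}$ and $\mathbb Q^{(r+3)\times r}$. Its *reading* at a point $a$ of the line is $(F(a_g),G(a_g))$. We require that $F'=Gh_g$, and that every reading satisfies (2) when substituted for $(P,\nabla P)$ at $X=\varphi(a)$.

A solution $P$ gives every line an *honest* label, whose reading at $a$ is $(P,\nabla P)(\varphi(a))$. All honest labels through a point agree. We allow only labels with integer coefficients, under a polynomial bound on bit length that admits the honest labels.

**Theorem 2 (Line Test).** *Let $\beta\in(0,1)$, and let $m$ exceed a suitable polynomial in $|\Psi|$ and $1/\beta$. Suppose that $\Psi$ is unsatisfiable, and label any subset of the lines. For independent uniform $a,g,g'$, the probability that the lines through $a$ in directions $g,g'$ are both labeled and have equal readings at $a$ is at most $\beta$.*

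The proof, in Appendix A, reconstructs one more order of derivatives in each round. It ends with a solution of (2) obtained as a Taylor polynomial at a single point.

### 4.3 Enforcing Agreement Through the Budget

Fix a constant $L\ge16$ that is a power of four. Take $\beta=L^{-3}$, and let $m\ge L$ be a power of two, of polynomial size, as in Theorem 2. Split the directions into $L$ equal *levels*, and let $j(g)$ be the level of $g$.

**Signs.** Encode each reading $v$ by $b$ bits, and regard these as the coefficients of a polynomial over $\mathbb F_{2^\kappa}$, where $\kappa=\lceil\log_2 bL\rceil$. For a seed $u=(u',u'')\in\mathbb F_{2^\kappa}^2$ put $\chi_u(v)=(-1)^{\mathrm{Tr}(u''v(u'))}$. For a uniform seed and $v\ne v'$,

$$\Pr[\chi_u(v)=1]\ge\tfrac12,\qquad \mathbb E\,\chi_u(v)\chi_u(v')=\Pr[v(u')=v'(u')]\le\tfrac1L.\tag{3}$$

**Rods.** Define

$$k_1=4,\qquad l_j=\log_2m+k_j+2\kappa,\qquad k_{j+1}=2^L(l_j+2\sqrt L)+\log_2L .$$

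The alphabets $\Sigma_j=[m]\times\{0,1\}^{k_j}$ have polynomial size because $L$ is constant. Let $\Omega=\prod_g\Sigma_{j(g)}$, and write its points as $w=(a_g,z_g)_{g\in[m]}$. A *rod* in direction $g$, of level $j(g)$, fixes all coordinates of $\Omega$ except $w_g$. It projects onto a line of the grid, and a label for the rod is a label for that line.

**Homes.** Fix $j<L$. For each $i>j$, let $\zeta_i\in\mathbb F_{2^{k_{j+1}}}$ be the sum, over directions $g$ of level $i$, of the first $k_{j+1}$ bits of $z_g$. Read the first $l_j$ bits of the product $\zeta_{j+1}\cdots\zeta_L$ as a symbol $\sigma_j(w)\in\Sigma_j$ and a seed $u_j(w)$. Let $\sigma_L$ be any constant symbol. Each $\sigma_j$ depends only on levels above $j$. Thus a level-$j$ rod in direction $g$ has exactly one point with $w_g=\sigma_j(w)$, called its *home*.

**Demands.** Let $B=1/2$, $K=2|\Sigma_L|$, $\tau=BK^{-2L-1}$ and $\alpha_j=K^{2j-1}\tau$. A labeled rod of level $j$ demands:

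- $B-K\alpha_j$ at its home;
- $\alpha_j$ at each of its other points $w$ that is the home of a rod of some level $i<j$ with $\chi_{u_i(w)}(v)=-1$, where $v$ is its own reading at $w$;
- nothing elsewhere.

The demands of one rod total at most $B-\tau$. A home demand together with any positive demand from a higher level exceeds $B$, since $\alpha_{j+1}>K\alpha_j$.

A *selection* is a set of rods, each with one label, whose demands total at most $B$ at every point of $\Omega$. Its *density* is the probability that it contains a uniform rod in a uniform direction.

**Theorem 3 (Selection Gap).** *If $\Psi$ is satisfiable, some selection has density at least $1/3$. Otherwise every selection has density at most $(6+\ln L)/\sqrt L$.*

Rods that agree at a home either all block it or all leave it alone. When many rods with distinct readings pass through a home, one of them is very likely to block it. Appendix B gives the proof.

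### 4.4 Building the Market

Choose $L$ with $(6+\ln L)/\sqrt L\le\varepsilon^2/32$, and take $m\ge16/\varepsilon$. Let $Q\ge m$ be a sufficiently large power of two of polynomial size, and regard $[m]$ as a subset of $\mathbb F_Q$. By binary search, choose a rational $q$ with

$$\nu:=mQ^{m/4}q^{m-1}\in[8/\varepsilon,16/\varepsilon].$$

Since $1\le\nu\le m$, we have $Q^{-1/3}/2\le q\le Q^{-1/4}$.

**Sellers.** For each $(g,\gamma)\in[m]\times\mathbb F_Q$, create a *block* with one seller for each symbol of $\Sigma_{j(g)}$. Each has cost zero with probability $q/(|\Sigma_{j(g)}|+q)$.

A *copy* is a polynomial $C$ over $\mathbb F_Q$ of degree less than $m/4$. It uses the $m$ blocks $(g,C(g))$. Within a copy, the fixed coordinates of a rod name $m-1$ sellers, and the points of the rod correspond to the sellers of the remaining block.

**Orders.** An *order* $(C,\rho,\lambda)$ consists of a copy, a rod and a label for the rod. Encode it by $b'$ bits, regarded as a polynomial over $\mathbb F_J$, where $J$ is the least power of two above $b'B/\tau$. Put $\Delta=\tau/J$. Add one *witness seller* for each element of $\mathbb F_J^2$, whose cost is $1$ with probability one.

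An allocation *fills* the order if it buys:

- one unit from each seller named by $\rho$;
- at least the rod's demand from each seller of the remaining block;
- at least $\Delta$ from each of the $J$ witness sellers on the graph of the order's polynomial.

**Valuation.** Put $V(\boldsymbol x)=1$ if $\boldsymbol x$ fills an order, or if more than $B/\Delta$ witness sellers supply at least $\Delta$. Otherwise put $V(\boldsymbol x)=0$. This function is monotone, and all its thresholds are multiples of $\Delta$.

It is also computable in polynomial time. Given $N$ distinct points of $\mathbb F_J^2$, one can list all polynomials of degree at most $b'$ through more than $\sqrt{b'N}$ of them, in time polynomial in $N$ and $J$ [19]. If $N\le B/\Delta$, then $J>\sqrt{b'N}$. So we can list every order whose graph has been bought and check each one.

Appendix C shows that this instance has the gap claimed in Theorem 1.

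## 5 Consequences for Learned Mechanisms

A *pipeline* is a polynomial-space algorithm that maps an instance, a parameter string $\theta$ of polynomial length and a bid profile to allocations and payments of polynomial bit length. How $\theta$ is found is unrestricted. This covers BFMNet with a polynomial-size finite-precision network, menus and grid. It also covers transformations that inspect all $2^n$ profiles or solve exponentially many polynomial-size MILPs, provided that they reuse their memory.

**Theorem 4 (Limits of Compact Mechanisms).** *Fix a pipeline and $\varepsilon\in(0,1/2)$. Unless NEXP = PSPACE, there are infinitely many instances of Section 3 on which:*

1. *$\mathrm{OPT}\ge1-\varepsilon$;*
2. *every $\theta$ that yields a valid mechanism yields value at most $\varepsilon$;*
3. *another pipeline, with no parameters, is DSIC and IR, always pays at most $(1+\varepsilon)B$, and has value at least $1-\varepsilon$.*

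Thus, on these instances, exact feasibility and compactness are each compatible with high value, but their combination is not. Hardness also extends to the Lipschitz valuations assumed in the error bounds of [1], and to subadditive valuations.

**Corollary 1.** *With divisible items and independent costs in $\{0,1\}$, it is NEXP-hard to approximate OPT for polynomial-time monotone valuations:*

1. *within any constant factor, when $V$ is 1-Lipschitz in the $\ell_1$ norm;*
2. *within any constant factor below $2$, when $V(\boldsymbol x\vee\boldsymbol x')\le V(\boldsymbol x)+V(\boldsymbol x')$ for all $\boldsymbol x,\boldsymbol x'$.*

Both results are proved in Appendix D.

## 6 Discussion and Future Work

BFMNet's economic guarantees hold for every valuation. Unless NEXP = PSPACE, they cannot be joined by a constant approximation guarantee of the same generality in any pipeline. Menu size is not the obstacle, since three options suffice. The obstacle is describing how the menus depend on the other bids.

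**Limitations.** Our results concern worst-case valuations with complementarities and say nothing about the benchmark distributions of [1]. The reduction uses fractional allocations, non-identical cost distributions and an exact budget. Its running time is polynomial for fixed $\varepsilon$, with a degree that grows rapidly as $\varepsilon$ decreases.

**Future Work.** We leave open whether a similar barrier holds for indivisible items or for submodular valuations.

## A Soundness of the Line Test

### A.1 Rows and Columns

**Lemma 2.** *Let $W$ be a finite-dimensional rational vector space, let $\eta\in(0,1)$, and let $m$ exceed a suitable polynomial in $d/\eta$. View $E\subseteq[m]^2$ as a bipartite graph on rows and columns. Suppose that polynomials $R_x\in W[Y]$ and $C_y\in W[X]$ of degree at most $d$ satisfy $R_x(y)=C_y(x)$ for all $(x,y)\in E$. Then one can delete at most $\eta m^2$ edges, and then the isolated vertices, so that:*

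1. *every vertex has more than $\eta m/8$ edges;*
2. *each connected component has a polynomial $H\in W[X,Y]$, of degree at most $d$ in each variable, with $H(x,\cdot)=R_x$ and $H(\cdot,y)=C_y$ for all its rows and columns.*

*Proof.* Embed $W$ in $\mathbb C$ by a $\mathbb Q$-linear map. It suffices to find complex polynomials $H$, since we can project their coefficients back to $W$. Row $x$ defines the curve $\{(x,t,R_x(t))\}$ in $\mathbb C^3$, and column $y$ defines $\{(t,y,C_y(t))\}$.

*Interpolation.* Put $D=\lceil200d^2/\eta\rceil$, and sample $k=\lfloor D^2/(12d)\rfloor$ distinct columns uniformly. For a row with at least $\eta m/4$ edges, the number of sampled neighbors has mean $\mu\ge2Dd$ and variance at most $\mu$. It is therefore at most $Dd$ with probability at most $4/\mu\le\eta/4$. Fix a sample for which the rows with at most $Dd$ sampled neighbors carry at most $\eta m^2/2$ edges, and delete those edges.

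There are more than $D^3/6\ge k(Dd+1)$ monomials of degree at most $D$ in three variables. So some nonzero polynomial of degree at most $D$ vanishes on all sampled column curves. It has more than $Dd$ zeros on each remaining row curve, and hence vanishes on it. Assign each row an irreducible factor that vanishes on its curve.

*Cleaning.* Delete each edge whose column curve does not lie on its row's factor. This removes at most $Dd$ edges per column. Put $n_0=(2d+3)D^2$, and delete all edges of any factor whose edges meet at most $n_0$ rows or at most $n_0$ columns. This removes at most $Dn_0m$ edges.

*The remaining factors.* Let $\Theta(X,Y,T)$ be a remaining factor. It involves $T$, since otherwise it would vanish for more than $D$ values of $X$ and so be zero. Near a zero of $\Theta$ with $\Theta_T\ne0$, the surface is an analytic graph $T=z(X,Y)$. Implicit differentiation and induction give

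$$\partial_Y^iz=N_i/\Theta_T^{\,2i-1},$$

where $N_i(X,Y,T)$ is a polynomial of degree at most $2iD$ that depends only on $\Theta$.

Row polynomials have degree at most $d$, so $\Theta_TN_{d+1}$ vanishes on more than $n_0$ row curves of the surface. By Bézout's inequality, coprime polynomials of degrees $D_1,D_2$ vanish together on at most $D_1D_2$ irreducible curves. Hence $\Theta$ divides $\Theta_TN_{d+1}$, and therefore divides $N_{d+1}$.

Thus $\partial_Y^{d+1}z=0$, and likewise $\partial_X^{d+1}z=0$. So $z$ is a polynomial $H$ of degree at most $d$ in each variable, and $\Theta$ is a constant multiple of $T-H$.

Two distinct polynomials $H$ share at most $d$ column curves. Delete the at most $D^2d$ columns that lie on two of them. Each component now has a single $H$. For large $m$, the deletions since the interpolation step total at most $\eta m^2/4$. Finally, repeatedly delete vertices with at most $\eta m/8$ edges, which costs at most $\eta m^2/4$ more. ∎

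### A.2 Proof of Theorem 2

Suppose that the agreement probability exceeds $\beta$. We construct a solution of (2). Put

$$e=\deg\Phi,\qquad R=erd+1,\qquad \eta=\frac{\beta^3}{5000Rr^2}.$$

Take $m$ large enough for Lemma 2, with $\eta m/8>ed$ and $m\ge1000r^2/\beta^2$.

At each point $a$, let $(f_0(a),f_1(a))$ be a most frequent reading, and let $S(a)$ be the set of directions that give it. The agreement probability at $a$ is at most $|S(a)|/m$. Hence at least a $\beta/2$ fraction of the points have $|S(a)|\ge\beta m/2$.

A *flag* is a triple $(a,g,g')$ with distinct $g,g'\in S(a)$. Within a set of flags, a *segment* consists of those with given $g,g'$ whose points lie on a given line in direction $g$. For a multilinear map $f$, write $f[h]$ for the result of putting $h$ in its last argument.

We construct sets of flags $\mathcal T_0\supseteq\dots\supseteq\mathcal T_R$, each closed under swapping $g$ and $g'$. Each point occurring in $\mathcal T_t$ carries symmetric $i$-linear maps $f_i(a):(\mathbb Q^r)^i\to\mathbb Q^{r+3}$ for $i\le t+1$. Two properties are maintained:

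- **(a)** For $i\le t$, on each segment of $\mathcal T_t$, the function $f_i$ agrees with a polynomial in $a_g$ of degree at most $d$ whose derivative agrees with $f_{i+1}[h_g]$.
- **(b)** All partial derivatives of order at most $t$ of the equations (2) hold when we substitute $X=\varphi(a)$ and $\nabla^iP=f_i(a)$.

The set $\mathcal T_0$ of all flags has both properties, by the definition of a label. Round $t\ge1$ has three steps.

**Step 1: planes.** In each plane parallel to two axes $g,g'$, apply Lemma 2 to the points $a$ with $(a,g,g')\in\mathcal T_{t-1}$. The rows and columns are segments, with the polynomials that (a) gives for $f_{t-1}$. Prune both flags of each deleted point.

At a remaining point, $f_t(a)[h_{g'}]=\partial_2H(a_g,a_{g'})$, where $H$ belongs to its component. So $f_t[h_{g'}]$ agrees with a polynomial of degree at most $d$ on each remaining segment. The derivative of that polynomial at $a$ is $\mu(a,g,g'):=\partial_1\partial_2H(a_g,a_{g'})$. Both orders of the pair use the same $H$, so $\mu(a,g,g')=\mu(a,g',g)$.

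**Step 2: lines.** For each line in direction $g$, apply Lemma 2 to its remaining flags $(a,g,g')$. The rows are the points $a$, with polynomials $Y\mapsto f_t(a)[h_Y]$, where $h_Y=(1,Y,\dots,Y^{r-1})$. The columns are the directions $g'$, with the polynomials from Step 1. Prune the deleted flags, and call the segments remaining at this moment *long*. Each has more than $ed$ points.

Every component has more than $d$ rows, so its polynomial has degree less than $r$ in $Y$. It can therefore be written as $\Gamma(X)[h_Y]$, where $\deg\Gamma\le d$ and $\Gamma(a_g)=f_t(a)$ on the component's rows. The coefficients of $\Gamma$ are symmetric, because its values at more than $d$ points are.

Put $\Lambda(a,g)=\Gamma'(a_g)$. This is well defined, since each row lies in one component. Differentiating along a column gives $\Lambda(a,g)[h_{g'}]=\mu(a,g,g')$. Now also prune the swap of every pruned flag. Each remaining flag satisfies

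$$\Lambda(a,g)[h_{g'}]=\Lambda(a,g')[h_g].\tag{4}$$

**Step 3: points.** At each $a$, consider the directions that occur in its remaining flags. Choose a symmetric $f_{t+1}(a)$ with $f_{t+1}(a)[h_g]=\Lambda(a,g)$ for as many of them as possible, and call these directions *accepted*. A remaining flag enters $\mathcal T_t$ if both its directions are accepted and its point has at least $r$ accepted directions.

Property (a) is inherited for $i<t$ and is supplied by $\Gamma$ for $i=t$.

For (b), let $\Xi$ be a derivative of order $t-1$ of one of the equations. It is a polynomial of degree at most $e$ in $X$ and the derivatives of $P$ of order at most $t$. Let $g$ be accepted at $a$, and take a long segment through $a$ in direction $g$. Substitute $\varphi$ and the segment's polynomials for $f_0,\dots,f_t$ into $\Xi$. The result has degree at most $ed$ and more than $ed$ roots, so it is zero. Differentiating at $a$ shows that the derivative of $\Xi$ along $h_g$ vanishes there. The accepted vectors $h_g$ span $\mathbb Q^r$, which proves (b).

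**Some point survives.** Over all rounds, Steps 1 and 2 prune at most $3R\eta m^{m+2}$ flags. So some point $a$ has $s:=|S(a)|\ge\beta m/2$ and at most $6R\eta m^2/\beta$ pruned flags. Call distinct $g,g'\in S(a)$ *linked* if $(a,g,g')$ is never pruned in those steps. The number of unlinked ordered pairs, including equal pairs, is at most

$$6R\eta m^2/\beta+m\le s^2/(100r^2).$$

Let $S^*$ consist of the directions in $S(a)$ that are unlinked to at most $s/(10r)$ directions. Then $|S^*|\ge0.9s$. Greedily choose pairwise linked $g_1,\dots,g_r\in S^*$. The set $S'\subseteq S^*$ of directions linked to all of them has size at least $0.8s$. Every member of $S^*$ is linked to at least $0.7s\ge r$ members of $S'$.

We claim that all linked pairs in $S^*$ give flags of every $\mathcal T_t$. Assume this for $t-1$. These flags survive Steps 1 and 2 by definition. Define a multilinear map $f$ by $f[h_{g_i}]=\Lambda(a,g_i)$. It is symmetric in its first $t$ arguments, and in its last two by (4), so it is symmetric.

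Suppose that $g\in S^*$ is linked to $r$ directions $g'\in S^*$ with $f[h_{g'}]=\Lambda(a,g')$. By (4), $\Lambda(a,g)$ and $f[h_g]$ agree on the basis formed by these $h_{g'}$, so they are equal. Applying this first to $S'$ and then to $S^*$ shows that $f$ fits all of $S^*$.

The maximizer in Step 3 thus fits at least $0.9s$ directions, of which at least $0.8s\ge r$ lie in $S^*$. It must equal $f$. So all of $S^*$ is accepted, which proves the claim.

**The solution.** For $g\in S^*$, take a long segment through $a$ in direction $g$ in round $R$. Its polynomials $U_0,\dots,U_R$ for $f_0,\dots,f_R$ satisfy $U_i'=U_{i+1}[h_g]$ for $i<R$ at more than $d$ points, and hence identically. They have degree at most $d$. So, for $i\le R$, the map $f_i(a)$ vanishes whenever $d+1$ of its arguments equal $h_g$. Expanding in the basis $h_{g_1},\dots,h_{g_r}$ gives $f_i(a)=0$ for $rd<i\le R$.

Let $P$ be the Taylor polynomial with $\nabla^iP(\varphi(a))=f_i(a)$ for $i\le R$. It has degree at most $rd$, so the left sides of (2) have degree at most $erd=R-1$. By (b), all their derivatives up to that order vanish at $\varphi(a)$. Hence $P$ solves (2), and $\Psi$ is satisfiable. ∎

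## B The Selection Gap

Put $M=\sqrt L$ and $\xi=4^{-M}$. Call a function of several variables a *cylinder product* if it is a product of $[0,1]$-valued functions, each of which ignores at least one variable.

**Lemma 3.** *Let $\zeta_1,\dots,\zeta_t$, with $1\le t\le L$, be independent and uniform in $\mathbb F_{2^{k_{j+1}}}$. Let $\omega(\zeta)$ be the first $l_j$ bits of their product, and let $\omega'$ be an independent uniform string of that length. For any family $(c_\omega)$ of cylinder products,*

$$\bigl|\mathbb E\,c_{\omega(\zeta)}(\zeta)-\mathbb E\,c_{\omega'}(\zeta)\bigr|\le\xi .$$

*Proof.* Let $\chi$ be a nontrivial additive character. Applying Cauchy–Schwarz once per variable, as in [17], gives

$$\bigl|\mathbb E\,\chi(\zeta_1\cdots\zeta_t)c_\omega(\zeta)\bigr|^{2^t}\le\mathbb E\,\chi\Bigl(\prod_i(\zeta_i+\zeta_i')\Bigr)\le t2^{-k_{j+1}},$$

where $\zeta'$ is an independent copy of $\zeta$. Expand each indicator of $\omega(\zeta)=\omega$ in characters and sum over $\omega$. The total error is at most $2^{l_j}(L2^{-k_{j+1}})^{2^{-L}}=\xi$. ∎

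**Proof of Theorem 3: satisfiable case.** Use the honest labels. Select a level-$j$ rod if its home $w$ is the home of no other rod and, when $j<L$, the honest reading at $w$ has sign $+1$ under $u_j(w)$.

At the home of a selected rod, no other rod makes a demand, because all readings there agree. At every other point, the demands total at most $m\alpha_L\le B$. So this is a selection.

Consider a uniform rod in direction $g$, with home $w$. For $g'\ne g$, the symbol $\sigma_{j(g')}(w)$ does not depend on the uniform coordinate $w_{g'}$. Indeed, it depends only on levels above $j(g')$, and if $g$ is in such a level then $w_g$ is determined by still higher levels. The home is therefore shared with probability at most $m/|\Sigma_1|=1/16$.

For $j<L$, fix the rod's $a$-coordinates. The honest reading at its home then depends only on $\sigma_j$. By (3) and Lemma 3 with constant functions, the sign is $+1$ with probability at least $1/2-\xi$. The density is at least $1/2-\xi-1/16\ge1/3$.

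**Unsatisfiable case.** Fix a selection. Independently choose a uniform point $w$, a uniform seed $u$ and a uniform direction $g_j$ from each level. Let $\rho_j$ be the rod through $w$ in direction $g_j$, and let $A_j$ indicate that it is selected. The density is $\frac1L\sum_j\mathbb EA_j$.

Let $I_j(w,u)$ indicate that every selected $\rho_i$ with $i>j$ has sign $+1$ at $w$ under $u$. Let $\pi_j$ be the average of $I_j$ over all seeds and all points of $\rho_j$. Let $I_j^*$ be its value at the home of $\rho_j$ with seed $u_j$, and put $I_L^*=1$. The budget at the home forces $A_j\le I_j^*$. Since $1\le M\pi+(1-\pi)^M$ on $[0,1]$,

$$A_j\le MA_j\pi_j+I_j^*(1-\pi_j)^M.\tag{5}$$

*The second term.* It vanishes for $j=L$. For $j<L$, condition on the directions and on all of $w$ except the first $k_{j+1}$ bits of $z_{g_{j+1}},\dots,z_{g_L}$. The remaining bits are translates of $\zeta_{j+1},\dots,\zeta_L$.

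Fix a seed and a symbol in coordinate $g_j$. Then $I_j$ is a cylinder product, because neither the rod in direction $g_i$ nor its reading depends on $z_{g_i}$. Each power of $\pi_j$ is thus an average of cylinder products. Expand $(1-\pi_j)^M$ binomially and apply Lemma 3 to replace $(\sigma_j,u_j)$ by a uniform pair. This gives

$$\mathbb E\bigl[I_j^*(1-\pi_j)^M\bigr]\le\mathbb E\bigl[\pi_j(1-\pi_j)^M\bigr]+2^M\xi\le2/M .$$

*The first term.* We have $\sum_j\mathbb E[A_j\pi_j]=\mathbb E\sum_jA_jI_j(w,u)$. For each fixed $z$, the selected rods through the points $(a,z)$ give a partial labeling of the grid's lines. By Theorem 2, two selected rods among $\rho_1,\dots,\rho_L$ have equal readings at $w$ with probability at most $L^2\beta=1/L$. This event contributes at most $1$.

Otherwise their readings are distinct. If $t\ge1$ selected rods lie above $\rho_j$, then $I_j$ is at most the square of their average sign. By (3), $\mathbb E_uI_j\le1/t+1/L$. Summing over the selected rods gives at most $3+\ln L$.

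Averaging (5) over $j$, the density is at most $M(4+\ln L)/L+2/M=(6+\ln L)/\sqrt L$. ∎

## C Analysis of the Market

We complete the proof of Theorem 1. Here $o(1)$ denotes a quantity that tends to zero with $mq$ and $m|\Sigma_L|/(Qq)$. By the bounds on $q$, a polynomial $Q$ makes both as small as needed.

Call a block *empty* if it has no zero-cost seller. A block is nonempty with probability at most $q$. So the probability $e_0$ that all blocks of a copy are empty is $1-o(1)$.

A copy *displays* a rod if the zero-cost sellers in its blocks are exactly those named by the rod. For a rod in direction $g$, this has probability $e_0\prod_{g'\ne g}q/|\Sigma_{j(g')}|$. Hence a copy displays a member of a given set of rods of density $\delta$ with probability

$$e_0\,m\,q^{m-1}\delta .\tag{6}$$

**Unsatisfiable case.** Fix a plan. With probability one, buying $\Delta$ from more than $B/\Delta$ witness sellers is unaffordable. So the plan earns value only by filling an order. Since $B<1$, the sellers named by that order have cost zero. The expected number of pairs $(C,\rho)$ for which this happens although $C$ does not display $\rho$ is at most $\nu mq=o(1)$.

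Now fix a copy $C$ and all costs outside its blocks. Take every rod $\rho$ such that the plan fills an order $(C,\rho,\lambda)$ at the profile where $C$ displays $\rho$, and keep one such label for it.

These rods form a selection. To see this, let $w\in\Omega$, and let $Z$ be the profile whose zero-cost sellers in $C$ are the $m$ sellers naming $w$. Removing the seller $i$ that names $w_g$ displays the rod through $w$ in direction $g$. If that rod was taken, $y(Z\setminus\{i\},i)$ is at least its demand at $w$. By (1), these demands total at most $B$.

Apply Theorem 3 and (6), and sum over the $Q^{m/4}$ copies. The value of the plan is at most

$$\nu(6+\ln L)/\sqrt L+o(1)\le\varepsilon/2+o(1)\le\varepsilon .$$

**Satisfiable case.** Fix a selection of density at least $1/3$. Call a copy *ready* if it displays a selected rod, and *full* if none of its blocks is empty. A ready copy is *isolated* if no other copy would be full after a zero-cost seller is added to its empty block.

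If some copy is ready and isolated, the plan buys exactly the order of the first such copy. Otherwise it sets $y=0$. Witness sellers are offered the same amounts whatever they bid, so their bids do not affect (1).

We check (1). A profile at which an order is bought has no full copy. On the other hand, if $y(Z\setminus\{i\},i)>0$ for a block seller $i\in Z$, then $Z$ has exactly one full copy. So these two kinds of expense never occur together. The first totals at most $(B-\tau)+J\Delta=B$. In the second, all positive terms come from the unique full copy. They are demands of selected rods at a single point, so they total at most $B$.

Let $N$ count the ready copies. By (6), $\mathbb EN\ge\nu/4\ge2/\varepsilon$. Each state of a block with at most one zero-cost seller has probability at least $p_0=q/(2|\Sigma_L|)$. If two copies share $i$ blocks, the probability that both are ready is therefore at most $p_0^{-i}$ times the product of their probabilities. At most $\binom miQ^{m/4-i}$ other copies share exactly $i$ blocks with a given copy. Chebyshev's inequality gives

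$$\Pr[N=0]\le\frac1{\mathbb EN}+\Bigl(1+\frac1{Qp_0}\Bigr)^m-1\le\frac\varepsilon2+o(1).$$

Given that a copy is ready, it fails to be isolated with probability at most

$$\sum_i\binom miQ^{m/4-i}q^{m-i}=\frac{\nu q}m\Bigl(1+\frac1{Qq}\Bigr)^m=o(1).$$

Since $\mathbb EN\le\nu$, all ready copies are isolated with probability $1-o(1)$. The plan has value at least $1-\varepsilon$, and Lemma 1 completes the proof. ∎

## D Proofs of the Consequences

**Proof of Theorem 4.** Consider the instances built from satisfiable formulas, all of which satisfy item 1. Suppose that only finitely many satisfy item 2. Apart from these, $\Psi$ is satisfiable exactly when some $\theta$ yields a valid mechanism of value greater than $\varepsilon$. In polynomial space we can enumerate $\theta$, check validity at every profile and compute the value. Hence NEXP = PSPACE.

For item 3, take every rod whose home is unshared, and give it its lexicographically first label. A label exists because $\Psi$ is satisfiable. These rods have density at least $15/16$. Their demands at any point total at most $B+m\alpha_L\le(1+1/K)B\le(1+\varepsilon)B$. The construction of Appendix C turns them into a plan with this budget and value at least $1-\varepsilon$. Each entry can be computed in polynomial space by exhaustive search, including a search for a formula that generates the instance. ∎

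**Proof of Corollary 1.** For item 1, put $\Delta'=\Delta/(2n)$ and

$$\hat V(\boldsymbol x)=\int_0^{\Delta'}V(\boldsymbol x+t\mathbf 1)\,dt,$$

with coordinates capped at $1$. By monotonicity of $V$, the function $\hat V$ is monotone and 1-Lipschitz in $\ell_\infty$, hence in $\ell_1$. It is computable in polynomial time, because the circuit's input changes at most $n$ times along the integral.

Given a plan, add $\Delta'$ to each entry and round down to a multiple of $\Delta$. The left side of (1) becomes a multiple of $\Delta$ that is at most $B+\Delta/2$. Since $B$ is a multiple of $\Delta$, the result is again a plan. Together with

$$\Delta'V(\boldsymbol x)\le\hat V(\boldsymbol x)\le\Delta'V(\boldsymbol x+\Delta'\mathbf 1),$$

this shows that the optimum for $\hat V$ is exactly $\Delta'\cdot\mathrm{OPT}$. The ratio $(1-\varepsilon)/\varepsilon$ is preserved.

For item 2, use the valuation that equals $(1+V(\boldsymbol x))/2$ when some $x_i\ge\Delta$ and equals $0$ otherwise. It is monotone. It is subadditive because it depends only on the rounded allocation and lies in $[1/2,1]$ whenever that allocation is nonzero. Its optimum is at least $1-\varepsilon$ if $\Psi$ is satisfiable and at most $(1+\varepsilon)/2$ otherwise. Taking $\varepsilon$ small proves both claims. ∎
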